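# Battery Capacity of Stationary Heterogeneous Deferrable Demand: An Exact Criterion Under Foresight, and When Causal Policies Attain It

Claude

*Autonomous unpublished manuscript*

*Abstract*—We consider a stationary fluid stream of deferrable loads with an arbitrary joint distribution of energy demands, power limits and bounded service windows, and ask which ideal batteries it can emulate. If the power signal is known in advance, we show that a single inequality is necessary and sufficient, for every such stream and every battery. We then construct a causal policy that attains the same inequality exactly under an explicit diversity condition. The condition holds for all batteries of sufficiently short duration, provided that some loads have a larger duty ratio than the battery and some a smaller one. Without it, causal policies retain both rates and at least a quarter of the volume, and no fraction above one half can be guaranteed. The inequality contains a maximum-cut problem on the time axis. As a result, the largest volume at given rates is NP-hard to approximate within any factor below $17/16$.

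## I. INTRODUCTION

An aggregator of electric vehicles or other deferrable loads can sell their flexibility most easily as a battery, with a guaranteed volume, charge rate and discharge rate. Each load is present only for a limited time, so the guarantee has to be passed continually from departing loads to arriving ones. The basic question is which guarantees can be kept.

Madjidian, Roozbehani and Dahleh posed this question in [1]. For a stream of identical loads they derived necessary conditions, which reveal a trade-off between the three battery parameters. They attributed it in part to the scheduler's ignorance of the future signal, and argued that it persists for heterogeneous loads. In [2] they added a sufficient condition for identical loads. They left open an exact characterization, as well as the treatment of heterogeneous and random loads.

We study a stationary fluid stream with an arbitrary mix of loads whose windows are bounded. There are three main results.

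First, we characterize the batteries that can be emulated with foresight (Theorem 1). A load that simply copies the battery signal ends its window with too much or too little energy. A battery can be emulated exactly when the power that it leaves unused covers the largest long-run rate of this mismatch.

Second, we show that the same criterion gives the exact causal capacity under a diversity condition (Theorem 2). The condition covers, for example, all symmetric batteries of up to 30 minutes for a family of streams with windows of 6 to 12 hours. In this regime foresight has no value at all. For arbitrary streams, the worst-case gain in volume from foresight is a factor between two and four (Theorem 3).

Third, we identify what determines the capacity. For streams with a regular density, the volume available near the largest rates is given by a maximum cut of the time axis, with edges whose lengths are the load windows (Proposition 2). The same structure makes the largest volume NP-hard to approximate (Proposition 3).

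*Related work*

Inner and outer battery models have been derived for thermostatic loads [3] and deferrable loads [4], [5]. Recent sufficient conditions for heterogeneous battery fleets appear in [6]. Exact causal results are known for loads without power limits [4] and for storage fleets that only discharge [7].

Whether one known signal can be tracked is a network flow problem, with one inequality for each set of times [8], [9]. We use this duality in Theorem 1. The new step is to reduce the inequalities for all sets and all battery signals to the mismatch criterion.

No causal policy can in general track every feasible signal [10]. The resulting price of causality is bounded in [11], and computed there for special cases. Our policies use the mixed-slack allocations of [2] as a component (Lemma 2), together with Skorokhod's reflection map [12]. The hardness proof encodes a graph in a set of distances, an idea used for circulant graphs in [13].

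*Notation*

We write $[x]_l^m=\max(l,\min(x,m))$, $x^+=\max(x,0)$, $\bar\theta=1-\theta$ and $\bar\eta=1-\eta$. The mean of a periodic function over a period is $\langle\cdot\rangle$, and $|S|$ is the Lebesgue measure of $S$. Relations between powers or derivatives hold almost everywhere.

## II. HETEROGENEOUS DEFERRABLE CONSUMPTION

A load arrives at time $\tau$, must consume energy $E$ by time $\tau+T$, and may draw any power in $[0,\overline P]$. We describe it by its *type* $(a,b)$, where

$$a=E/\overline P,\qquad b=T-a .$$

These are the charge slack and discharge slack of [1] at the time of arrival. We call $a/T$ the *duty ratio* of the load.

A *stream* is a finite nonzero measure $\nu$ on a bounded subset of $(0,\infty)^2$. The value $\nu(X)$ is the total power limit of the loads with type in $X$ that arrive per unit time. As in [1], arrivals form a continuum. A *schedule* is a measurable function $u(t;\tau,a,b)$, the power of a load as a fraction of its limit, such that

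$$0\le u\le1,\qquad u=0\ \text{ for } t\notin[\tau,\tau+T],\qquad \int u\,dt=a. \tag{1}$$

Set

$$N=\int d\nu,\qquad A=\int a\,d\nu,\qquad B=\int b\,d\nu,\qquad C_{\max}=\int ab\,d\nu .$$

The nominal schedule $u=a/T$ draws aggregate power $A$, and the active loads have total power limit $A+B$. A schedule *tracks* the adjustment

$$w_u(t)=\iint u(t;\tau,a,b)\,d\tau\,d\nu-A. \tag{2}$$

The model of [1] is a point mass of weight $\overline P/T$. In that case $A$, $B$ and $C_{\max}$ are the bounds $\underline W_{\max}$, $\overline W_{\max}$ and $C_{\max}$ of [1].

For each type, the *allocation* $x_\sigma(t)=\int_{t-\sigma}^t u(t';t-\sigma,a,b)\,dt'$ is the amount consumed by the load of age $\sigma$. It lies between

$$\underline x_\sigma=[\sigma-b]_0^a\qquad\text{and}\qquad\overline x_\sigma=[\sigma]_0^a .$$

The area between these two curves is $ab$.

## III. BATTERY EMULATION

Let $\phi=(C,\overline W,\underline W)$ have positive finite entries. The battery $\mathbb B(\phi)$ is the set of measurable signals $w$ that vanish for $t<0$ and satisfy

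$$-\underline W\le w(t)\le\overline W,\qquad |\chi(t)|\le C/2,\qquad \chi(t)=\int_0^t w .$$

It is *realizable with foresight* if each $w\in\mathbb B(\phi)$ is tracked by some schedule. It is *realizable* if these schedules can be chosen causally, so that signals that agree up to time $t$ receive schedules that agree up to time $t$. The scheduler chooses the allocation at time zero, including its total energy (compare [1, Remark 1]).

We use the coordinates

$$K=\overline W+\underline W,\qquad\theta=\underline W/K,\qquad r=C/K .$$

We call $\theta$ the duty ratio of the battery. The parameter $r$ measures its duration: a full charge and discharge takes time $h=r/(\theta\bar\theta)$. A signal is described by

$$z=\chi/K\in[-r/2,r/2],\qquad v=\theta+\dot z\in[0,1].$$

Thus $v=1$ means charging at full rate, and $v=0$ means discharging at full rate.

A load that copies the signal, by using $u=v$, misses its demand by

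$$a-\int_\tau^{\tau+T}v\,dt=\delta-\Delta z(\tau), \tag{3}$$

where

$$\delta=a-\theta T=\bar\theta a-\theta b,\qquad\Delta z(\tau)=z(\tau+T)-z(\tau).$$

Let $\mathcal Z_r$ be the set of periodic Lipschitz functions $z:\mathbb R\to[-r/2,r/2]$, of any period, with $-\theta\le\dot z\le\bar\theta$. The *mismatch rate* of the stream is

$$\Gamma(r,\theta)=\sup_{z\in\mathcal Z_r}\int\big\langle|\delta-\Delta z|\big\rangle\,d\nu . \tag{4}$$

## IV. BATTERY CAPACITY REGION

This section states the results and explains the ideas behind them. All proofs are in the appendix.

*Theorem 1:* For every stream, $\mathbb B(\phi)$ is realizable with foresight if and only if

$$\Gamma(r,\theta)\le\bar\theta\,(A-\underline W)+\theta\,(B-\overline W). \tag{5}$$

▽

The right side is the average power that the battery leaves unused while it cycles at full rate. It equals $\bar\theta A+\theta B-2\theta\bar\theta K$, so (5) gives the largest $K$ for each duration and duty ratio. Necessity is an accounting argument. Sufficiency rests on the fact that a stream can freeze a suitable allocation while the battery is idle, so that idle periods never make a signal harder to track.

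To treat causal policies, divide the types into *matched*, *light* and *heavy* ones:

$$\mathcal M=\{|\delta|\le r\},\qquad\mathcal L=\{\delta<-r\},\qquad\mathcal H=\{\delta>r\}.$$

For light and heavy loads the sign of (3) does not depend on the signal. Put $s=|\delta|-r$ and

$$N_0=\nu(\mathcal M),\qquad M_0=\int_{\mathcal M}T\,d\nu,$$

$$V=\tfrac32\,r\,(M_0+2hN_0),\qquad R=\frac{2rN_0}{\min(\theta,\bar\theta)} .$$

The diversity condition is the following. It involves the battery only through $r$ and $\theta$.

$\mathcal A$: Either $N_0=0$, or

$$\int_{\mathcal L}\frac{as}{V+R\max(a,s)}\,d\nu\ge\theta\quad\text{and}\quad\int_{\mathcal H}\frac{bs}{V+R\max(b,s)}\,d\nu\ge\bar\theta .$$

*Theorem 2:* Under $\mathcal A$, the battery $\mathbb B(\phi)$ is realizable if and only if (5) holds. Moreover, if the sets $\{a/T<\theta\}$ and $\{a/T>\theta\}$ both have positive measure, then $\mathcal A$ holds for all sufficiently small $r$. ▽

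The policy works as follows. Matched loads copy the signal until one of their slacks runs out. This incurs the least possible mismatch, but at an uneven rate. Light loads are scheduled on a clock that advances while the battery charges, and heavy loads on a clock that advances while it discharges. On its own clock each group forms an auxiliary battery of volume $V$ and rate $R$, and these two batteries absorb the unevenness. Each load needs only its own data and a few broadcast scalar signals.

*Remark 1 (Range of validity):* Let $T$ have any distribution between 6 and 12 hours, and let the duty ratio be independent of $T$ and uniform on $[0.1,0.9]$. Since $\mathcal A$ is unchanged by scaling $\nu$, take $N=1$. For $\theta=1/2$ and $r\le1/4$ hours we have $N_0\le5/48$, $M_0\le5/8$, $V\le5/16$ and $R\le5/48$. The denominators in $\mathcal A$ are then at most $15/16$. The numerators integrate to at least $0.63$, the worst case being $T=6$ and $r=1/4$. Hence (5) is the exact causal criterion for every symmetric battery that fills in at most 30 minutes.

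The next result applies when $\mathcal A$ fails. It also shows that some condition is needed in Theorem 2.

*Theorem 3:*

1) For every stream, (5) implies that $\mathbb B(C/4,\overline W,\underline W)$ is realizable.
2) For every $\alpha>1/2$ there are a stream and a battery satisfying (5) for which $\mathbb B(\alpha C,\overline W,\underline W)$ is not realizable. ▽

We now examine what (5) says about capacity. Each choice of $z$ in (4) gives an explicit necessary condition. One choice confirms that the trade-off found in [1] is present in every stream, even with foresight.

*Proposition 1:* Condition (5) implies $C+\overline W\,\underline W/N\le C_{\max}$. ▽

For identical loads this is the inequality that appears as a sufficient condition in [2, Theorem 2].

Different windows produce a new effect. To create a large mismatch, the signal should leave the battery full at one end of a window and empty at the other. In general it cannot do this for all windows at once. For an integrable function $g\ge0$ of the window length, define

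$$\operatorname{cut}(g)=\sup_S\int g(T)\,\big\langle|1_S(\cdot+T)-1_S(\cdot)|\big\rangle\,dT,$$

where $S$ ranges over periodic measurable sets. This is the maximum cut, per unit time, of the graph that joins $t$ to $t+T$ with weight $g(T)$.

*Proposition 2:* Fix $\theta$. Suppose that $\nu$ has a bounded density $f(a,T)$ that is continuous in $a$ at $a=\theta T$ for almost every $T$, and that $g(T)=f(\theta T,T)$ has positive integral. Let $K_0=\int\min(a/\theta,b/\bar\theta)\,d\nu$. As $K\uparrow K_0$, the supremum of the realizable volumes is

$$C^*=(1+o(1))\,K_0\sqrt{\frac{2\theta\bar\theta\,(K_0-K)}{\operatorname{cut}(g)}} .$$

Moreover,

$$\tfrac12\int g\,dT\le\operatorname{cut}(g)\le\tfrac12\sup_\xi\int g(T)(1-\cos\xi T)\,dT .$$

▽

The two bounds coincide when $g$ has a nonnegative cosine transform, for instance when $g$ is convex and nonincreasing on $(0,\infty)$. In general, the supremum in (4) cannot be replaced by an efficiently computable formula unless $\mathrm P=\mathrm{NP}$.

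*Proposition 3:* Consider streams with finitely many types, with all data and both battery rates given as rationals in binary. Approximating the supremum of the realizable volumes within any fixed factor smaller than $17/16$ is NP-hard. The same holds for realizability with foresight. ▽

The hard instances have widely spread windows and rates close to their limits. The result does not rule out good approximations of the rates at a given duration.

*Remark 2 (Random arrivals):* Suppose that discrete loads with power limits at most $P_{\max}$ arrive as a Poisson process whose mean stream is $m\nu$. Let each load apply the control that a realizing fluid policy assigns to its type and arrival time. Every demand is then met exactly. If $w$ is independent of the arrivals, Campbell's formulas show that, given $w$, the aggregate power has mean $m(A+w(t))$ and variance at most $mP_{\max}(A+B)$. The policies above therefore track $mw$ with an error whose root mean square, divided by $m$, is $O(m^{-1/2})$.

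## V. SUMMARY

For stationary fluid streams with bounded windows, the mismatch criterion (5) describes exactly which batteries can be emulated with foresight. It is also the exact causal criterion under condition $\mathcal A$, and it always determines the causal volume within a factor of four. The trade-off between battery parameters thus exists without any uncertainty in the signal. It arises because each load must finish with a prescribed energy, while the battery may be at any level when that load arrives and leaves.

We have not determined the exact causal region when $\mathcal A$ fails, or the best fraction between $1/4$ and $1/2$ in Theorem 3. Time-varying arrival rates are also outside our model.

## Appendix

We first describe a basic schedule and prove two lemmas.

Given $v:\mathbb R\to[0,1]$, define the clocks $U(t)=\int_0^tv$ and $D(t)=t-U(t)$. The *follow rule* sets, for $\tau\le t<\tau+T$,

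$$u=\begin{cases}0&\text{if }U(t)-U(\tau)\ge a\quad(\text{stuck off}),\\ 1&\text{if }D(t)-D(\tau)\ge b\quad(\text{stuck on}),\\ v(t)&\text{otherwise.}\end{cases}$$

The first two cases exclude each other, since the two increments add up to $t-\tau<T$. We have

$$\int_\tau^t(u-v)=\big(D(t)-D(\tau)-b\big)^+-\big(U(t)-U(\tau)-a\big)^+ . \tag{6}$$

Taking $t=\tau+T$ shows that (1) holds. The difference $u-v$ has a constant sign on the window, so $\int|u-v|=|a-\int v|$ there. The allocation is

$$x_\sigma(t)=[U(t)-U(t-\sigma)]_{\underline x_\sigma}^{\overline x_\sigma},$$

which is nondecreasing and 1-Lipschitz in $\sigma$.

A *test set* of period $H$ is an $H$-periodic set $S$ that consists of finitely many intervals per period. For such a set, $\int_S$ denotes the integral over $S\cap[0,H]$. Define

$$F(S)=\iint_0^H\min\big(a,\,|S\cap[\tau,\tau+T]|\big)\,d\tau\,d\nu-A\,|S\cap[0,H]| .$$

A schedule is $H$-periodic if it is unchanged when $t$ and $\tau$ are both shifted by $H$.

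*Lemma 1:* Let $S$ be a test set of period $H$.

1) $F(S)$ is the maximum of $\int_Sw_u$ over $H$-periodic schedules. It is attained by the follow rule with $v=1_S$.
2) Delete finitely many intervals of time from each period, periodically, and close the gaps. If the resulting test set $S'$ has period $H'>0$, then $F(S')\le F(S)$.

*Proof:* By periodicity, $\int_S(w_u+A)$ equals the amount consumed during $S$ by the loads that arrive in $[0,H]$. Each of them consumes at most $\min(a,|S\cap[\tau,\tau+T]|)$ during $S$, with equality under the follow rule. This proves 1).

For 2), let $x'$ and $w'$ be the allocation and adjustment of the follow rule for $S'$. Let $\kappa$ be the time change that closes the gaps, so that $\dot\kappa=0$ on deleted intervals and $\dot\kappa=1$ elsewhere. Set $x_\sigma(t)=x'_\sigma(\kappa(t))$.

The consumption $t\mapsto x_{t-\tau}(t)$ of each load is continuous and runs from $0$ to $a$. It is also nondecreasing and 1-Lipschitz. On a retained interval this holds because it coincides with the consumption of a load under $x'$. On a deleted interval it holds because $x'_\sigma$ has these properties in $\sigma$. Hence $x$ defines an $H$-periodic schedule.

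On retained intervals its adjustment is $w'(\kappa(t))$. On deleted intervals it is $\iint_0^T\partial_\sigma x'_\sigma\,d\sigma\,d\nu-A=0$. The integral of the adjustment over $S$ is therefore $F(S')$, and 1) gives the claim. ∎

A *zigzag* is a periodic piecewise linear function whose slopes are $-\theta$ and $\bar\theta$. If a zigzag $z$ has period $H$ and rises on $S$, then $|S\cap[0,H]|=\theta H$ and $|S\cap[\tau,\tau+T]|=\theta T+\Delta z$. Since $\langle\Delta z\rangle=0$ and $2\min(x,y)=x+y-|x-y|$,

$$F(S)=\frac H2\Big(\bar\theta A+\theta B-\int\big\langle|\delta-\Delta z|\big\rangle\,d\nu\Big). \tag{7}$$

The next lemma is the mixed-slack construction of [2], run on an arbitrary clock $c$.

*Lemma 2:* Let $a,b,k>0$ and $\eta\in(0,1)$ satisfy $k\eta\le a$ and $k\bar\eta\le b$. Let $c$ and $y$ be Lipschitz functions of time. Suppose that $y$ stays in a given interval of length at most $ab-\eta\bar\eta k^2$, and that

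$$0\le\dot c\le1,\qquad-k\eta\dot c\le\dot y\le k(1-\eta\dot c).$$

Then there are nondecreasing 1-Lipschitz functions $X_\zeta(t)$, $\zeta\in\mathbb R$, determined by $c(t)-\zeta$ and $y(t)$, such that

- $X_\zeta(t)=0$ if $c(t)\le\zeta$,
- $X_\zeta(t)=a$ if $c(t)\ge\zeta+a+b$,
- $\int\dot X_\zeta\,d\zeta=a\dot c+\dot y$.

*Proof:* For $-\eta b\le\xi\le\bar\eta a$, let

$$Y(\xi)=\int\Big([\eta\sigma+\xi]_{\underline x_\sigma}^{\overline x_\sigma}-\underline x_\sigma\Big)d\sigma .$$

This function increases from $0$ to $ab$. Its derivative is the length of the set of $\sigma$ with $0<\eta\sigma+\xi<a$ and $0<\bar\eta\sigma-\xi<b$, that is,

$$Y'(\xi)=\min\Big(\frac a\eta,\ \frac b{\bar\eta},\ \frac{\eta b+\xi}{\eta\bar\eta},\ \frac{\bar\eta a-\xi}{\eta\bar\eta}\Big).$$

Thus $Y'\ge k$ whenever $Y\in[\eta\bar\eta k^2/2,\ ab-\eta\bar\eta k^2/2]$. Add a fixed constant to $y$ so that it stays in this interval, and put $\xi(t)=Y^{-1}(y(t))$. Then $0\le\eta\dot c+\dot\xi\le1$. Define

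$$X_\zeta(t)=[\eta\sigma+\xi(t)]_{\underline x_\sigma}^{\overline x_\sigma},\qquad\sigma=c(t)-\zeta .$$

This is the median of three nondecreasing 1-Lipschitz functions of $t$, so it has the same properties. The boundary values follow from those of $\underline x$ and $\overline x$. Finally, $\int(X_\zeta(t)-\underline x_{-\zeta})\,d\zeta=ac(t)+y(t)$, and differentiation gives the last claim. ∎

### A. Proof of Theorem 1

*Necessity.* Zigzags are uniformly dense in $\mathcal Z_r$. To see this, shrink $z$ slightly, and replace it on each cell of a fine partition by a rise and a fall with the same net increment. It is therefore enough to bound the integral in (4) for a zigzag $z\in\mathcal Z_r$.

After a time shift of $z$, some $w\in\mathbb B(\phi)$ has $\chi=Kz$ for all large $t$. Let $u$ track $w$. By (2), the integral of $|u-v|$ over the active loads equals $B-\overline W$ when $v=1$, and $A-\underline W$ when $v=0$. Its long-run average is therefore the right side of (5). By (3), each load accumulates at least $|\delta-\Delta z(\tau)|$ of this quantity over its window. Since windows are bounded, averaging over $\tau$ gives (5).

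*Sufficiency.* Assume (5). In the first two steps $w=\dot\chi$, where $\chi/K\in\mathcal Z_r$ has period $H$.

*Step 1: $\int_Sw\le F(S)$ for every test set $S$ of period $H$.*

If $S$ or its complement is null, both sides vanish. Otherwise, let $\hat\chi$ rise at rate $\overline W$ on $S$ and fall at rate $\underline W$ off $S$, resting whenever this would take it outside $[-C/2,C/2]$. The map $\hat\chi(0)\mapsto\hat\chi(H)$ is a continuous self-map of that interval. It has a fixed point, so we may take $\hat\chi$ to be $H$-periodic.

Let $d=\hat\chi-\chi$. At a time in $S$ with $d<0$ we have $\hat\chi<C/2$, and so $\dot d\ge0$. At a time outside $S$ with $d>0$ we have $\hat\chi>-C/2$, and so $\dot d\le0$. Also $\dot d=0$ almost everywhere on $\{d=0\}$. Hence $1_S\dot d\ge\frac{d}{dt}d^+$, and integration over a period gives

$$\int_Sw\le\int_S\dot{\hat\chi}.$$

Now delete the intervals on which $\hat\chi$ rests. Since $\hat\chi$ is not constant, what remains is $K$ times a zigzag in $\mathcal Z_r$ of some period $H'>0$. This zigzag rises on the shortened set $S'$. By (5), (7) and Lemma 1,

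$$\int_S\dot{\hat\chi}=\overline W\theta H'=\theta\bar\theta KH'\le F(S')\le F(S).$$

*Step 2: $w$ is tracked by an $H$-periodic schedule.*

The adjustments of $H$-periodic schedules have mean zero. They form a bounded, closed and convex subset of $L^2[0,H]$, being a continuous affine image of a weakly compact convex set. If $w$ is not in this subset, then for some periodic $\lambda\in L^2$,

$$\int_0^H\lambda w>\max_u\int_0^H\lambda w_u .$$

By approximation we may take $\lambda=c_0+\sum_jc_j1_{S_j}$, with finitely many nested test sets $S_j$ and $c_j>0$ for $j\ge1$.

Let each load run at full power during the $a$ time units of its window in which $\lambda$ is largest, breaking ties by time. This schedule attains every $F(S_j)$ simultaneously. By Step 1 its value is $\sum_jc_jF(S_j)\ge\int_0^H\lambda w$, a contradiction.

*Step 3: general signals.*

Given $w\in\mathbb B(\phi)$, restrict $\chi$ to $[-j,j]$, append a full-rate segment that returns it to zero, and repeat periodically. Step 2 gives a schedule $u_j$ that tracks $w$ on $[-j,j]$. A subsequence converges weak* in $L^\infty(dt\,d\tau\,d\nu)$. Conditions (1) and (2) are linear and involve only bounded windows, so they pass to the limit. After modification on a null set, the limit is a schedule that tracks $w$. ∎

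### B. Proof of Theorem 2

Necessity follows from Theorem 1. For the last assertion, let $r\to0$. Then $V,R\to0$, while $\int_{\mathcal L}as\,d\nu$ and $\int_{\mathcal H}bs\,d\nu$ increase to positive limits. Hence $\mathcal A$ holds for small $r$.

It remains to construct a policy under $\mathcal A$ and (5). Let $\Gamma_0$ be the supremum (4) with the integral restricted to $\mathcal M$, and let $d_0=\int_{\mathcal M}\delta\,d\nu$. Since $|\Delta z|\le r$ and $\langle\Delta z\rangle=0$,

$$\Gamma=\Gamma_0+\int_{\mathcal L\cup\mathcal H}|\delta|\,d\nu,\qquad|d_0|\le\Gamma_0\le rN_0 . \tag{8}$$

The last bound uses $|\delta-x|\le r-\delta x/r$ for $|\delta|,|x|\le r$. Define

$$g^+=\frac{\Gamma_0+d_0}{2\bar\theta},\qquad g^-=\frac{\Gamma_0-d_0}{2\theta}.$$

Both numbers lie in $[0,R]$. Let $w\in\mathbb B(\phi)$, so that $U=\theta t+z$ and $D=\bar\theta t-z$.

*Step 1: matched loads.*

These use the follow rule. Let $G^+(t)$ and $G^-(t)$ be the total weights of the active matched loads that are stuck on and stuck off. The matched loads draw

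$$vM_0+(1-v)G^+-vG^- . \tag{9}$$

Consider a matched load with remaining time $\varsigma=\tau+T-t$. Using $\delta=a-\theta T=\bar\theta T-b$, we obtain

$$D(t)-D(\tau)-b\le2r-\bar\theta\varsigma,\qquad U(t)-U(\tau)-a\le2r-\theta\varsigma . \tag{10}$$

It can thus be stuck on only if $\varsigma\le2r/\bar\theta$, and stuck off only if $\varsigma\le2r/\theta$. Hence $0\le G^\pm\le R$.

For $t\ge0$ define

$$e^+(t)=\int_0^t(1-v)(G^+-g^+),\qquad e^-(t)=\int_0^tv\,(G^--g^-),$$

and put $e=(e^++e^-)/2$. We claim that

$$e(t)-e(t')\le rM_0+\tfrac12rhN_0\qquad(0\le t'\le t), \tag{11}$$

$$|e^+(t)-e^-(t)|\le\tfrac12rM_0+\tfrac52rhN_0 . \tag{12}$$

To prove (11), let $t'<t$. Extend $z|_{[t',t]}$ by a full-rate segment that returns to $z(t')$, and repeat periodically. This gives $\tilde z\in\mathcal Z_r$ with some period $H$.

The matched loads that are active at $t'$ have weight $M_0$, and each has $\int|u-v|\le2r$ over its window. Those arriving in $[t',t]$ behave up to time $t$ as they would under $\tilde z$. Together they therefore accumulate at most $\Gamma_0H$ by time $t$. It follows that

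$$\int_{t'}^t\big((1-v)G^++vG^-\big)\le2rM_0+\Gamma_0H .$$

Under $\tilde z$, the integral of $(1-v)g^++vg^-$ over a full period is exactly $\Gamma_0H$. The added segment contributes at most $\max(g^+r/\theta,\ g^-r/\bar\theta)\le rhN_0$ to it. Subtracting and dividing by two proves (11).

To prove (12), let $I(t)$ be the integral of (6) over the matched loads that are active at $t$. By (10),

$$-2r^2N_0/\theta\le I(t)\le2r^2N_0/\bar\theta,$$

so $|I(t)-I(0)|\le2rhN_0$. Apply (3) to the loads that depart in $[0,t]$. Since $z=0$ at negative times,

$$\int_0^t\big((1-v)G^+-vG^-\big)=d_0t-\int_{\mathcal M}\int_{t-T}^tz(t')\,dt'\,d\nu+I(t)-I(0).$$

The double integral has modulus at most $rM_0/2$. On the other hand,

$$\int_0^t\big((1-v)g^+-vg^-\big)=d_0t-(g^++g^-)z(t),$$

and $(g^++g^-)|z|\le h\Gamma_0/2\le rhN_0/2$. Subtracting proves (12).

*Step 2: signals for the auxiliary batteries.*

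The quantity $e$ may drift downward when the signal is not a worst case. We remove this drift by reflection. Set

$$\ell(t)=\max_{0\le t'\le t}\big(-e(t')\big),\qquad y^\pm=e^\pm+\ell,$$

with $y^\pm=0$ for $t<0$. By (11), $0\le e+\ell\le rM_0+\frac12rhN_0$. Since $y^\pm=e+\ell\pm(e^+-e^-)/2$, inequality (12) confines $y^\pm$ to an interval of length $V$ that does not depend on $w$.

Moreover,

$$0\le\dot\ell\le(-\dot e)^+\le\tfrac12\big((1-v)g^++vg^-\big).$$

Together with $G^\pm,g^\pm\in[0,R]$, this gives

$$-Rv\le\dot y^-\le R,\qquad-R(1-v)\le\dot y^+\le R . \tag{13}$$

Because $y^+-y^-=e^+-e^-$, the power (9) equals

$$vM_0+(1-v)g^+-vg^-+\dot y^+-\dot y^- . \tag{14}$$

This also holds for $t<0$, when both expressions equal $\theta M_0+d_0$.

*Step 3: light and heavy loads.*

Suppose that $N_0>0$. By $\mathcal A$ there are shares $\beta>0$ on $\mathcal L$ with

$$\int_{\mathcal L}\beta\,d\nu=\theta,\qquad\beta\le\frac{as}{V+R\max(a,s)} .$$

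These satisfy $\beta R\le\min(a,s)$ and $\beta V+(\beta R)^2\le as$. In view of (13), Lemma 2 applies with $(a,s)$ in place of $(a,b)$ and

$$\eta=\tfrac12,\qquad k=2\beta R,\qquad c=U,\qquad y=\beta y^- .$$

Give the light load that arrives at $\tau$ the cumulative consumption $X_\zeta$ with $\zeta=\theta\tau+r/2$. Since $a+s=\theta T-r$, we have $U(\tau)\le\zeta$ and $U(\tau+T)\ge\zeta+a+s$. The load therefore satisfies (1). As $d\tau=d\zeta/\theta$, the light loads draw

$$\frac v\theta\int_{\mathcal L}a\,d\nu+\dot y^- . \tag{15}$$

For heavy loads, apply the same construction to the idle time $\int(1-u)$, which must total $b$. Replace $a,\theta,U,y^-$ by $b,\bar\theta,D,y^+$, and note that $b+s=\bar\theta T-r$. The heavy loads draw

$$\int_{\mathcal H}T\,d\nu-\frac{1-v}{\bar\theta}\int_{\mathcal H}b\,d\nu-\dot y^+ . \tag{16}$$

If $N_0=0$, then $y^\pm=0$. In that case Lemma 2 with $y=0$ and sufficiently small $k$ gives the same formulas.

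*Step 4: tracking.*

All of these controls are causal when derivatives are taken from the left. In the sum of (14)–(16) the terms $\dot y^\pm$ cancel. What remains is affine in $v$, equals $A$ at $v=\theta$, and has slope

$$K^*=M_0-g^+-g^-+\frac1\theta\int_{\mathcal L}a\,d\nu+\frac1{\bar\theta}\int_{\mathcal H}b\,d\nu .$$

On $\mathcal M$ use the identity $\bar\theta a+\theta b=2\theta\bar\theta T+(\bar\theta-\theta)\delta$. On $\mathcal L\cup\mathcal H$ use $\bar\theta a+\theta b-|\delta|=2\min(\bar\theta a,\theta b)$. With (8), these give

$$2\theta\bar\theta K^*=\bar\theta A+\theta B-\Gamma .$$

Thus (5) says that $K\le K^*$. The schedule tracks $K^*\dot z$. Its convex combination with the nominal schedule, with weights $K/K^*$ and $1-K/K^*$, tracks $w=K\dot z$. ∎

### C. Proof of Theorem 3

*Part 1).* Choose the unit of time so that $r=2$, and put $p=\bar\theta a$ and $q=\theta b$. Fix an integer $n>1+\sup q$, and let $\epsilon_j$, $j\in\mathbb Z/n\mathbb Z$, be independent fair bits. Define a random zigzag $z\in\mathcal Z_2$ as follows. In phase $j$ it falls from $\epsilon_j$ to $\epsilon_j-1$, and then rises by $1+\epsilon_{j+1}-\epsilon_j\ge0$.

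Consider the monotone staircase $t\mapsto(U(t),D(t))$ and its translate by $(a,b)$. We compute the area between them, per period $H$, in two ways. Slicing along the lines $U+D=\text{const}$ gives $H\langle|\delta-\Delta z|\rangle$. Slicing along the lines $D=\text{const}$ gives $\bar\theta H$ times the mean of $|a-J/\bar\theta|$. Here $J$ is the total rise of $z$ while its cumulative fall grows by $q$, from a starting point that is uniform in the cumulative fall. Taking expectations,

$$\mathbb E\big\langle|\delta-\Delta z|\big\rangle=\mathbb E|p-J| .$$

The stretch that defines $J$ contains $m\in\{\lfloor q\rfloor,\lceil q\rceil\}$ rises, counting those of size zero, and $\mathbb Em=q$. Moreover $J=m+\epsilon_{j+m}-\epsilon_j$, where $j$ and $m$ are independent of the bits. Hence $\mathbb EJ=q$, and

$$\psi:=\tfrac12\big(p+q-\mathbb E|p-J|\big)=\mathbb E\min(p,J)$$

satisfies $0<\psi\le\min(p,q)$. We claim that

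$$\psi^2+\psi/2\le pq . \tag{17}$$

If $q\ge1$, then $1\le m<n$, so $J-m$ takes each of the values $\pm1$ with probability $1/4$. Thus $(p-\psi)+(q-\psi)=\mathbb E|p-J|\ge1/2$. Both terms on the left are nonnegative, and expanding $pq=(\psi+(p-\psi))(\psi+(q-\psi))$ gives (17).

If $q<1$, then $\psi=q\psi_1$, where $\psi_1$ is the value for $q=1$ and the same $p$. So $\psi^2+\psi/2\le q(\psi_1^2+\psi_1/2)\le pq$.

Put $k=\psi/(\theta\bar\theta)$. We have shown that

$$k\theta\le a,\qquad k\bar\theta\le b,\qquad kr/4+\theta\bar\theta k^2\le ab .$$

Averaging (5) over the random zigzag gives $K\le\int k\,d\nu$.

Now let $w\in\mathbb B(C/4,\overline W,\underline W)$. For each type apply Lemma 2 with $\eta=\theta$, $c(t)=t$, $y=k\chi/K$ and $\zeta=\tau$. This gives a causal schedule that tracks $(\int k\,d\nu/K)\,w$. A convex combination with the nominal schedule tracks $w$.

*Part 2).* For each pair $1\le i<j\le2n$, include the type $a=b=(j-i)/2$ with weight $1/\binom{2n}2$. Then $N=1$, $A=B$, and all windows are at least $1$. Let $\overline W=\underline W=A-\varepsilon$. Then $\theta=1/2$ and $\delta=0$, and (5) reads $\Gamma\le\varepsilon$.

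For numbers $z_i\in[-r/2,r/2]$, convexity gives $\sum_{i<j}|z_i-z_j|\le rn^2$. Taking $z_i=z(t+i)$ and averaging over $t$ yields $\Gamma\le rn/(2n-1)$. So (5) holds for $r=(2-1/n)\varepsilon$.

We show next that causal realizability with $r<1/2$ requires

$$r(1-2r)\le\varepsilon . \tag{18}$$

Fix a small $\gamma>0$. Consider a base signal that charges until the battery is full, and then zigzags with $z\in[r/2-\gamma,r/2]$. For each large $t$, consider also the branch that leaves it at time $t$, discharges until empty, and then zigzags with $z\in[-r/2,-r/2+\gamma]$. The discharge ends by time $t+2r$. On all of these signals, the integral of $(u-v)^+$ over the active loads equals $\varepsilon(1-v)$ at positive times.

The loads with deadlines in $[t+2r,t+1]$ have weight $1-2r$ and have all arrived by time $t$. By (3), each of them needs $\int(u-v)^+\ge r-2\gamma$ on the branch. After time $t$ they can together receive at most

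$$\varepsilon\int_t^{t+1}(1-v)\le\varepsilon(\tfrac12+r).$$

By causality, what they receive before $t$ is at most their total on the base signal. The long-run average of that total over $t$ is $(1-2r)\varepsilon/2$. Therefore

$$(1-2r)(r-2\gamma)\le(1-2r)\varepsilon/2+\varepsilon(\tfrac12+r)=\varepsilon,$$

and letting $\gamma\to0$ gives (18).

Finally, choose $n$ with $\alpha(2-1/n)>1$. For small $\varepsilon$, the value $r=\alpha(2-1/n)\varepsilon$ violates (18). ∎

### D. Proof of Proposition 1

Put $l=K/N$. Let $z^*$ be the zigzag that runs between $\pm(r/2+\theta\bar\theta l)$, with period $H=h+2l$, and let $S$ be the set on which it rises. Over any interval, $\int w_u$ is the change in $\iint_0^Tx_\sigma\,d\sigma\,d\nu$, which is at most $C_{\max}$. As $S$ has one interval per period, Lemma 1 gives $F(S)\le C_{\max}$.

The clipped function $z=[z^*]_{-r/2}^{r/2}$ lies in $\mathcal Z_r$, and $\int_0^H|z-z^*|=\theta\bar\theta l^2$. Apply (5) to $z$ and (7) to $z^*$. The triangle inequality gives

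$$C+2\theta\bar\theta Kl=\theta\bar\theta KH\le F(S)+N\theta\bar\theta l^2 .$$

The claim follows because $\theta\bar\theta K^2=\overline W\,\underline W$. ∎

### E. Proof of Proposition 2

We begin with the bounds on $\operatorname{cut}(g)$. For a square wave, the mean in its definition is a periodic function of $T$ with average $1/2$. Letting the period tend to zero gives the lower bound. If $1_S$ has Fourier coefficients $c_j$ at frequencies $\xi_j$, then by Parseval's identity the mean equals $2\sum_{j\ne0}|c_j|^2(1-\cos\xi_jT)$, with $\sum_{j\ne0}|c_j|^2\le1/4$. This gives the upper bound.

For $\delta\ne0$,

$$|\delta-x|-|\delta|+x\operatorname{sgn}\delta=2\,(x\operatorname{sgn}\delta-|\delta|)^+ .$$

The right side vanishes for $|\delta|>|x|$, and its integral over $\delta$ is $x^2$. Take $x=\Delta z$, whose mean is zero. By dominated convergence, replacing $f(\theta T+\delta,T)$ by $g(T)$ causes an error $o(r^2)$, uniformly in $z$. Hence

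$$\Gamma(r,\theta)-\int|\delta|\,d\nu=\sup_{z\in\mathcal Z_r}\int g(T)\big\langle(\Delta z)^2\big\rangle\,dT+o(r^2).$$

The supremum is at most $r^2\operatorname{cut}(g)$, because

$$(\Delta z)^2\le r|\Delta z|=r\int_{-r/2}^{r/2}|\Delta1_{\{z>c\}}|\,dc .$$

Conversely, for a periodic set $S$, the moving average of $r(1_S-\frac12)$ over intervals of length $h$ lies in $\mathcal Z_r$. After division by $r$, it converges to $1_S-\frac12$ in mean square as $r\to0$. The supremum is therefore $(1+o(1))\,r^2\operatorname{cut}(g)$.

Condition (5) can be written as

$$\Gamma(r,\theta)-\int|\delta|\,d\nu\le2\theta\bar\theta\,(K_0-K).$$

Its left side is nondecreasing in $r$, so the admissible values of $r$ tend to zero as $K\uparrow K_0$. The assumptions on $f$ give positive measure to both $\{\delta<0\}$ and $\{\delta>0\}$. Theorem 2 therefore applies, and solving for $C=Kr$ gives the formula. ∎

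### F. Proof of Proposition 3

By [14], it is NP-hard to approximate the size of a maximum cut within any fixed factor smaller than $17/16$. Take a graph on $\{1,\dots,n\}$ with $m\ge1$ edges, where parallel edges are allowed. Let $\mu\in[1/2,1]$ be the largest fraction of its edges in a cut.

Fix an even integer $Q\ge100$ and put $L=Q^n$. For each edge $ij$, include the type $a=b=|Q^i-Q^j|/2$ with weight $1/m$. Add the types $(L,3L)$ and $(3L,L)$, each with weight $1$. Set $\overline W=\underline W=A-2L-1>0$. The instance has polynomial size.

For $r\le3$ the matched types are exactly the edge types. By (8), condition (5) then reads $\Gamma_0\le1$. We claim that

$$(1-8/Q)\,\mu r\le\Gamma_0\le\mu r\qquad(r\le3). \tag{19}$$

For the upper bound, convexity gives $\sum_{ij}|z(t+Q^i)-z(t+Q^j)|\le\mu mr$ for every $t$, where the sum is over the edges. Now average over $t$.

For the lower bound, let $\epsilon\in\{0,1\}^n$ describe a maximum cut, and put

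$$\xi=\tfrac12\sum_j\epsilon_jQ^{-j}\in(0,1/Q].$$

Modulo $1$, the number $\xi Q^i$ lies in $\epsilon_i/2+[0,1/Q]$. For each cut edge, $\xi T$ is therefore within $1/Q$ of $1/2$ modulo $1$. On these edges, the square wave with values $\pm r/2$ and period $1/\xi$ has $\langle|\Delta z|\rangle\ge r(1-2/Q)$.

The centered moving average of this wave over intervals of length $2r$ belongs to $\mathcal Z_r$. It differs from the wave by $r^2\xi\le3r/Q$ in mean absolute value, so smoothing reduces $\langle|\Delta z|\rangle$ by at most $6r/Q$. This proves (19).

For $r\le2$ we have $N_0=1$, $M_0\le L$, $V\le3L+48$ and $R\le8$. Both integrals in $\mathcal A$ are at least $L(L-2)/(11L+48)>1/2$. Theorem 2 shows that $r=1/\mu$ is realizable. By Theorem 1 and monotonicity in $r$, no $r>1/(\mu(1-8/Q))$ is realizable, even with foresight.

Either supremal volume thus determines $\mu$ up to a factor $1-8/Q$. Since $Q$ can be any large even constant, the claim follows. ∎
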